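# The Optimal Sample Size for Testing Non-Nested Regressions with Discrete Regressors and an Arbitrary Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional mean of a bounded response depends either only on a regressor with $k$ values or only on a rival regressor with $\ell\ge2$ values. The joint distribution of the regressors is unknown and unrestricted. We find, up to constant factors, the number of independent observations needed to test the first model against the second, for all $k$ and $\ell$ and all squared separations $\delta$ below an absolute constant. For fixed $\delta$ there are five regimes. For example, the answer is $k^{2/7}\ell^{4/7}$ when $k^{2/3}\le\ell\le k$. The main lower bound is built from an alternative at which the density-weighted J statistic has limit zero. The test that attains the bound has the correct level in every finite sample.

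## 1 Introduction

This paper determines how many observations are needed to discriminate between two sets of discrete regressors when nothing is known about their joint distribution. Parametric tests of non-nested models go back to Cox (1961) and Davidson and MacKinnon (1981). For non-parametric procedures see Delgado and Stengos (1994), Lavergne and Vuong (1996) and Lapenta and Lavergne (2024). Our starting point is the double kernel J-test of Delgado, Li and Stengos (1994), henceforth DLS, which uses density weighting to dispense with trimming and with lower bounds on the densities. We ask how powerful any test can be, uniformly over designs. To separate this question from smoothing bias, we let the regressors $x$ and $z$ take $k$ and $\ell$ values, called cells, and we take the response to be bounded.

The closest results come from distribution testing. For a binary response, our null hypothesis is conditional independence. Canonne, Diakonikolas, Kane and Stewart (2018) and Seyfried, Sen and Tomamichel (2025) test it against unrestricted alternatives. For $\ell=k$ and fixed separation this takes $k^{4/3}$ observations, up to logarithms.

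Their results also cover nested designs, in which $z$ splits every $x$-cell into $\ell/k$ parts. With two parts, the construction of Canonne et al. gives the lower bound $\min\{k^{7/8}/\delta,\;k^{6/7}/\delta^{8/7}\}$. Our lower bound is therefore theirs when $\ell$ and $k$ have the same order. With more parts, the first line of (4) below appears in their upper bounds, without a matching lower bound. For $k=1$ the problem is one of two-sample testing, and our term $N_2$ corresponds to the rate of Diakonikolas and Kane (2016) and Daskalakis, Kamath and Wright (2018).

We add two things. The first is the lower bound (4) when $k$ and $\ell$ have different orders, including a regime with a logarithmic factor. The second is a test that attains the lower bound over all designs. For $\ell=k$ and fixed separation it needs order $k^{6/7}$ observations, fewer than there are cells in either model. With non-nested regressors the data do not break into independent strata, so we treat the sample as a bipartite graph.

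Several devices are borrowed. Hiding light cells among heavy ones, with low moments matched, follows Batu et al. (2000), Valiant (2011) and Canonne et al. (2018). Seyfried et al. (2025) pair observations within cells and multiply statistics from independent samples. Estimating the direction of a test on a separate subsample is as in Lundborg et al. (2024).

Section 2 gives the test and the two theorems, and Section 3 discusses special cases. Appendix A contains the proofs, which use the lemmas of Appendix B.

## 2 The Test Statistic and the Optimal Sample Size

We observe $(x_i,z_i,y_i)$, $i=1,\dots,n$, and write $f(x)$ and $f_a(z)$ for the marginal probabilities. The hypotheses are

$$H_0:\ E[y|x,z]=m(x), \tag{1}$$

$$H_a(\delta):\ E[y|x,z]=g(z),\qquad E\{\mathrm{Var}(g(z)|x)\}\ge\delta, \tag{2}$$

with $m$ and $g$ unknown. Thus $g(z)$ is at squared distance at least $\delta$ from every function of $x$.

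The DLS statistic estimates

$$I=E\{[\gamma(z)-E(\gamma(z)|x)]\,[y-E(y|x)]\,f^2(x)\},\qquad \gamma(z)=E(y|z)f_a(z).$$

This quantity can vanish under the alternative. Let $x=\pm1$ with equal probabilities, and let

$$P(z=x\,|\,x)=1/3,\qquad P(z=2x\,|\,x)=2/3,\qquad g(z)=1/z. \tag{3}$$

Then $\gamma(z)=x/6$, so $I=0$, although (2) holds with $\delta=1/18$. Appending an independent coin to $x$ makes the regressors non-nested and changes neither fact.

The same happens in smooth models. If $x$ and $z$ are independent standard normal and $g=f_a+c$, then $I$ is affine in $c$ with slope $E[f^2(x)]\,\mathrm{Var}(f_a(z))>0$, and so vanishes for one $c$. Hence the step $I\ne0$ in the consistency proof of DLS needs a further assumption. Example (3) will generate our main lower bound.

Our test replaces the weight $f_a(z)$ by weights on pairs of cells. Put $s=n/8$. Draw four independent Poisson($s$) sizes and take disjoint subsamples $S_1,\dots,S_4$ of these sizes. If the sizes add up to more than $n$, accept $H_0$.

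Within each $x$-cell of a subsample, pair the first observation with the second, the third with the fourth, and so on. The *full* rule keeps all these pairs. The *thin* rule keeps only the first pair in each cell. Write a pair as $(z,y,z',y')$. For a weight function $\psi$ define

$$J(\psi)=\frac{\sum\psi(z,z')(y-y')}{\{2\sum\psi^2(z,z')\}^{1/2}},$$

where the sums run over the pairs of $S_4$ and $0/0=0$.

The weights come from the other three subsamples.

- In $S_1$, let $I_z$ indicate that cell $z$ is non-empty, and let $\hat g(z)$ be its mean response.
- In $S_2$, let $\hat\phi(z)$ be the sum of $y-y'$ over the pairs whose first member lies in cell $z$, with the same pairing rule as in $S_4$.
- In $S_3$, let $\tilde n_z$ and $\tilde g(z)$ be the size and mean response of cell $z$.

Empty means are zero. With $L=1+\max\{0,\log(k/\ell^{3/2})\}$, put

$$\psi_1=I_zI_{z'}[\hat g(z)-\hat g(z')],\qquad \psi_2=(1-I_z)\hat\phi(z),$$

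$$\psi_3=\psi_1\cdot\mathbf 1\{\min(\tilde n_z,\tilde n_{z'})[\tilde g(z)-\tilde g(z')]^2\ge32L\}.$$

The first weight gives a J-test with symmetric weighting. The second treats the cells where $g$ could not be estimated. The third discards small estimated contrasts. The two rules and three weights give six statistics, and we reject if any of them exceeds $\{2\log(6/\alpha)\}^{1/2}$. The test does not depend on $\delta$.

To state the results, let $a=\min(k,\ell)$ and $b=\max(k,\ell)$, and define

$$N_1=k^{1/2},\qquad N_2=\min\{\ell^{3/4},\ \ell^{2/3}\delta^{-1/3}\},$$

$$N_3=\begin{cases}\min\{b^{1/4}a^{5/8},\ b^{2/7}a^{4/7}\delta^{-1/7}\}&\text{if }a\ge b^{2/3},\\ \ell L&\text{if }\ell<k^{2/3},\\ 0&\text{if }k<\ell^{2/3}.\end{cases} \tag{4}$$

Let $N^*=\max(N_1,N_2,N_3)$. We use two assumptions.

**(A1)** The observations are independent and identically distributed, with $x\in\{1,\dots,k\}$, $z\in\{1,\dots,\ell\}$, $k\ge1$, $\ell\ge2$ and $|y|\le1$.

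**(A2)** $0<\delta\le\delta_0$, where $\delta_0>0$ is an absolute constant fixed in the proof.

**Theorem 1** *Let $0<\alpha<1/2$. Under (A1), the test has size at most $\alpha$ for every $n$. There is a constant $C_\alpha$, depending only on $\alpha$, such that for $0<\delta\le1$ and $n\ge C_\alpha N^*/\delta$ its power is at least $1-\alpha$ throughout $H_a(\delta)$.*

**Theorem 2** *Let $0<\alpha<1/2$. There is a constant $c_\alpha>0$, depending only on $\alpha$, such that under (A1) and (A2), if $n\le c_\alpha N^*/\delta$, no test has size at most $\alpha$ and power at least $1-\alpha$ throughout $H_a(\delta)$. This holds for randomized tests, and even if $y\in\{-1,1\}$.*

## 3 Some Special Cases

Under (A1) and (A2), the smallest adequate sample size has order $N^*/\delta$. Table 1 gives this order when $\delta$ is fixed.

**Table 1.** Optimal sample size for fixed $\delta\le\delta_0$ and $k\ge2$.

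| Number of rival cells | Order of the sample size |
|---|---|
| $\ell\le k^{1/2}/\log k$ | $k^{1/2}$ |
| $k^{1/2}/\log k\le\ell\le k^{2/3}$ | $\ell\,[1+\log(k/\ell^{3/2})]$ |
| $k^{2/3}\le\ell\le k$ | $k^{2/7}\ell^{4/7}$ |
| $k\le\ell\le k^{3/2}$ | $k^{4/7}\ell^{2/7}$ |
| $\ell\ge k^{3/2}$ | $\ell^{2/3}$ |

The table measures the cost of the random denominators that density weighting is meant to avoid. If $f$ and $f_a$ were known, we could compare the fits of the two models, as Lavergne and Vuong (1996) do.

In a Poisson sample of mean size $s$, put $e_z=sf_a(z)$, and let $U_z=\sum_{i\ne j}y_iy_j$ over cell $z$. This has mean $e_z^2E(y|z)^2$ and variance at most $4e_z^3+2e_z^2$. So $\sum_zU_z/(se_z)$ is unbiased for $E[E(y|z)^2]$, with variance at most $4/s+2\ell/s^2$. The same holds for $x$. The difference of the two targets is at most zero under $H_0$ and at least $\delta$ under $H_a(\delta)$. For fixed $\delta$, order $(k+\ell)^{1/2}$ observations would then suffice. Any excess over this in Table 1 is due to the unknown marginals.

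Theorem 2 also gives a bound for continuous regressors on $[0,1]^p$ and $[0,1]^q$, with unrestricted densities and with $m$ and $g$ in Hölder balls of orders $\nu$ and $\mu$. For small $\tau$, divide the two cubes into $k\asymp\tau^{-p/\nu}$ and $\ell\asymp\tau^{-q/\mu}$ subcubes. Spread each cell over the central part of its subcube, and replace $y$ by a random sign with mean $\tau y$. With suitable constants, bump functions extend the resulting regressions to members of the two balls. Detecting squared separation $\delta_0\tau^2$ therefore needs at least the order of sample size in Table 1. We do not claim that this bound is sharp for smooth classes.

## Appendix A

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

### Proof of Theorem 1

We argue as if the four independent Poisson subsamples were always available. The actual test differs only by accepting on an event of probability at most $2/n$.

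Under $H_0$, condition on $S_1,S_2,S_3$ and on the regressors in $S_4$. In each pair $m(x)$ cancels. The errors are independent and centred, and lie in intervals of length 2. Hoeffding's inequality gives $P(J(\psi)>u)\le\exp(-u^2/2)$ for $u>0$, and the size statement follows.

For the power statement put $N=s\delta$. It is enough to show that the power tends to one along any sequence of problems and alternatives with $N/N^*\to\infty$. We may pass to subsequences.

Discard cells of probability zero, and define

$$d_x=sf(x),\quad e_z=sf_a(z),\quad q_z=\exp(-e_z),\quad p_z=1-q_z.$$

For a pair of cells write $\Delta=g(z)-g(z')$ and $e_*=\min(e_z,e_{z'})$. Note that

$$\tfrac12\min(1,e_z)\le p_z\le e_z,\qquad e_zq_z\le p_z. \tag{A.1}$$

Fix a pairing rule, and let $\bar r_x$ be the expected number of pairs in cell $x$. Put

$$W(z,z')=\sum_x\bar r_xf(z|x)f(z'|x),\qquad W_z=\sum_{z'}W(z,z'),\qquad \phi_z=\sum_{z'}W(z,z')\Delta.$$

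The matrix $W$ is symmetric, and $W_z\le e_z$. With unmarked sums running over $(z,z')$, define

$$\mathcal E=\sum W\Delta^2,\quad A=\sum Wp_zp_{z'}\Delta^2,\quad B=\sum_zq_z\phi_z^2,\quad V=1+\min\Big(\ell,\sum W\Big).$$

For $s\ge1$ we have $V\le2\min(s,\ell)$ under the full rule and $V\le2\min(s,a)$ under the thin rule.

Let $\mu(\psi)=\sum W\psi\Delta$ and $v(\psi)=\sum W\psi^2$. By Lemma B.1, given $\psi$, the numerator of $J(\psi)$ has mean $\mu(\psi)$ and variance at most $24v(\psi)$. Its squared denominator has mean $2v(\psi)$. Say that $\psi$ *succeeds* if $P(\mu(\psi)>0)\to1$ and $v(\psi)/\mu^2(\psi)\to0$ in probability. In that case $J(\psi)\to\infty$ in probability, so we need only one weight to succeed.

From the definitions,

$$\frac{N^4}{\ell^2\min(s,\ell)}=\max\Big\{\frac{N^4}{\ell^3},\frac{N^3\delta}{\ell^2}\Big\},\qquad \frac{N^8}{b^2a^4\min(s,a)}=\max\Big\{\frac{N^8}{b^2a^5},\frac{N^7\delta}{b^2a^4}\Big\}. \tag{A.2}$$

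The first ratio tends to infinity. So does the second when $a\ge b^{2/3}$. It also does when $k<\ell^{2/3}$, because then $b^2a^5\le\ell^{16/3}\le N_2^8$. We now apply Propositions 1 to 5 below in three cases.

(i) $k\le\ell$. By Proposition 4, either $\mathcal E\ge cN$ under the full rule or $\mathcal E\ge cN^2/k$ under the thin rule. In both cases (A.2) gives $\mathcal E^4/(\ell^2V)\to\infty$. Since $V\le\ell^2$, Proposition 3 forces $\max(A,B)^2/V\to\infty$. Hence $\psi_1$ or $\psi_2$ succeeds, by Propositions 1 and 2.

(ii) $k^{2/3}\le\ell<k$. Use the full rule. If $N\le\ell$, Proposition 4 gives $A\ge cN^4/(k\ell^2)$, and $A^2/V\to\infty$ by (A.2). If $N>\ell$, it gives $A\ge c\min(N,N^2/k)$. Here $N_3\ge k^{1/2}\ell^{1/4}\ge\ell^{1/2}$, so $A^2/\ell\to\infty$. In both cases $\psi_1$ succeeds.

(iii) $\ell<k^{2/3}$. Then $\psi_3$ succeeds by Proposition 5. ∎

**Proposition 1** *Let $W'$ be non-random and symmetric, with $0\le W'\le W$. Put $A'=\sum W'p_zp_{z'}\Delta^2$ and $H'=\sum W'p_zp_{z'}/e_*$. Then $\sum W'\psi_1\Delta$ has mean $A'$ and variance at most $CA'$, and $E\sum W'\psi_1^2\le A'+8H'$. In particular, $\psi_1$ succeeds if $A^2/V\to\infty$.*

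*Proof:* Let $n_z$ be the cell count in $S_1$. Put $\eta_z=I_z-p_z$, $\xi_z=I_z(\hat g(z)-g(z))$ and $\kappa_z=p_z^2/e_z$. The vectors $(\eta_z,\xi_z)$ are independent, and $E(\xi_z|n_z)=0$. By (A.1) and $E(n_z+1)^{-1}=p_z/e_z$,

$$E\eta_z^2\le\kappa_z,\qquad E\xi_z^2\le E(I_z/n_z)\le\min(p_z,2p_z/e_z)\le4\kappa_z.$$

The diagonal terms of $\psi_1$ vanish. For $z\ne z'$,

$$\psi_1=I_zI_{z'}\Delta+\xi_zI_{z'}-\xi_{z'}I_z.$$

Thus $E\psi_1=p_zp_{z'}\Delta$ and $E\psi_1^2\le p_zp_{z'}(\Delta^2+8/e_*)$, which gives both claims about expectations.

By symmetry,

$$\sum W'\psi_1\Delta-A'=2\sum W'\Delta p_{z'}(\eta_z\Delta+\xi_z)+\sum W'\Delta(\eta_z\eta_{z'}\Delta+\xi_z\eta_{z'}-\xi_{z'}\eta_z).$$

By the Cauchy inequality and $\kappa_zW_z\le p_z$, the first sum has variance at most

$$C\sum_z\kappa_z\Big(\sum_{z'}W'p_{z'}|\Delta|\Big)^2\le C\sum_z\kappa_zW_z\sum_{z'}W'p_{z'}\Delta^2\le CA'.$$

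In the second sum, terms with different unordered pairs are uncorrelated. Its variance is at most $C\sum W'^2\Delta^2\kappa_z\kappa_{z'}\le CA'$, because $W'\kappa_z\le p_z$ and $\kappa_{z'}\le p_{z'}$.

Finally, for $W'=W$ we have $H'\le2\sum_zW_zp_z/e_z\le2V$. Hence $\mu(\psi_1)=A+O_p(A^{1/2})$ and $v(\psi_1)=O_p(A+V)$. ∎

**Proposition 2** *$\psi_2$ succeeds if $B^2/V\to\infty$.*

*Proof:* We have $\mu(\psi_2)=\sum_z(1-I_z)\phi_z\hat\phi(z)$, with mean $B$. Given $S_1$, this is a sum over the pairs of $S_2$ with weight $(1-I_z)\phi_z$. Lemma B.1 gives

$$\mathrm{Var}\,\mu(\psi_2)\le\sum_zq_z(24W_z\phi_z^2+\phi_z^4),\qquad Ev(\psi_2)\le\sum_zq_zW_z(\phi_z^2+24W_z).$$

Since $|\phi_z|\le2W_z$ and $q_z\le\exp(-W_z)$, both are at most $C\sum_z\min(1,W_z)\le CV$. ∎

**Proposition 3** *$\mathcal E\le A+2(\ell B)^{1/2}+2(\ell A)^{1/2}$.*

*Proof:* Start from the identity

$$\Delta=p_zp_{z'}\Delta+[q_zg(z)-q_{z'}g(z')]+[p_zq_{z'}g(z)-p_{z'}q_zg(z')].$$

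Multiplying by $W\Delta$ and summing gives

$$\mathcal E=A+2\sum_zq_zg(z)\phi_z+2\sum W\Delta\,p_zq_{z'}g(z).$$

By the Cauchy inequality, the first sum is at most $(\ell B)^{1/2}$ and the second is at most $A^{1/2}(\sum Wp_zq_{z'}^2/p_{z'})^{1/2}$. By (A.1), the sum in the last bracket is at most $\sum_{z'}e_{z'}q_{z'}/p_{z'}\le\ell$. ∎

**Proposition 4** *Call $(z,z')$ good if $e_*\Delta^2\ge N/(4\ell)$. Under the full rule,*

$$\sum_{\rm good}W\Delta^2\ge cN\min(1,N/k),\qquad A\ge cN\min(1,N/k)\min(1,N/\ell)^2.$$

*Moreover, either $\mathcal E\ge cN$ under the full rule or $\mathcal E\ge cN^2/k$ under the thin rule.*

*Proof:* Give the triple $(x,z,z')$ weight $d_xf(z|x)f(z'|x)\Delta^2$. The total weight is $2sE\{\mathrm{Var}(g|x)\}\ge2N$. Triples with $d_x<N/(8k)$ weigh at most $N/2$, since $\Delta^2\le4$. Triples whose pair is not good weigh at most

$$\frac N{4\ell}\sum_{x,z,z'}d_xf(z|x)f(z'|x)\Big(\frac1{e_z}+\frac1{e_{z'}}\Big)=\frac N2.$$

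The remaining triples weigh at least $N$. On them $\bar r_x\ge cd_x\min(1,N/k)$ by Lemma B.1, and $e_*\ge N/(16\ell)$. With (A.1), this gives the two displayed bounds.

If the remaining triples with $d_x\ge1$ weigh at least $N/2$, the full rule gives $\mathcal E\ge cN$. Otherwise those with $N/(8k)\le d_x<1$ weigh at least $N/2$. On these, the thin rule has $\bar r_x\ge cd_x^2\ge cd_xN/k$. ∎

**Proposition 5** *If $\ell<k^{2/3}$ and $N/N^*\to\infty$, then $\psi_3$ succeeds under the full rule.*

*Proof:* Say that a pair of cells is kept if the indicator in $\psi_3$ equals one. Condition on $S_3$ and apply Proposition 1 with $W'=W\mathbf 1\{\text{kept}\}$. This gives $\mu(\psi_3)=A'+O_p(A'^{1/2})$ and $v(\psi_3)=O_p(A'+H')$.

Uniformly over good pairs, $e_*\Delta^2/L\to\infty$ and $e_*\to\infty$. Both counts then exceed $e_*/2$ with probability tending to one. Given such counts, $\tilde g(z)-\tilde g(z')$ has mean $\Delta$ and variance at most $4/e_*=o(\Delta^2)$. So good pairs are kept with probability tending to one, uniformly. By Markov's inequality and Proposition 4, $A'\ge c\min(N,N^2/k)$ with probability tending to one. This is of larger order than $1+\ell^2/k$, because $N/(k^{1/2}+\ell)\to\infty$.

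Pairs with $e_*\Delta^2>1$ contribute at most $A'$ to $H'$. Take a pair with $e_*\Delta^2\le1$ and put $r=\min(\tilde n_z,\tilde n_{z'})$. If it is kept, then

$$r\Delta^2\ge8L\quad\text{or}\quad r[\tilde g(z)-\tilde g(z')-\Delta]^2\ge8L.$$

Since $r$ is at most a Poisson($e_*$) variable, $E\exp(r\Delta^2/4)\le\exp(e_*\Delta^2/2)\le2$. The first event thus has probability at most $2\exp(-2L)$. Hoeffding's inequality, given the counts, yields the same bound for the second. The expected contribution of all such pairs to $H'$ is at most

$$4\exp(-2L)\sum W(e_z^{-1}+e_{z'}^{-1})\le8\ell\exp(-2L)\le8\ell^4/k^2.$$

Hence $v(\psi_3)=O_p(A'+\ell^4/k^2)=o_p(A'^2)$. ∎

### Proof of Theorem 2

Take $\delta_0=1/M$, with $M\ge10$ from Lemma B.3. From now on $N=n\delta$ and $y=\pm1$. The identities (A.2) hold with $n$ in place of $s$.

Consider any sequence of problems with $N/N^*\to0$. We show that, along a subsequence, the minimum power of any test exceeds its size by at most $o(1)$. We then call the hypotheses *indistinguishable*. The existence of $c_\alpha$ follows by contradiction.

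If $N^*$ is bounded along a subsequence, then $n\delta\to0$ there. Let $x$ be constant. Under the null let $(z,y)=(1,1)$ always. Under the alternative replace this value by $(2,-1)$ with probability $\delta$. Then (2) holds, and the two samples are within $n\delta$ in total variation.

Otherwise we may assume that $N^*=N_j\to\infty$ for a fixed $j$, and that the same line of (4) applies throughout. Extra observations can be ignored, so we may increase $n$ until $N\to\infty$ while $N/N_j\to0$. If $N^*=\ell L$, the inequality $\ell L\ge k^{1/2}$ forces $\ell\to\infty$. Propositions 6 to 9 cover all the cases.

We use the following terms. A *table* is a non-negative function $\Lambda(x,z,y)$, and its *mass* is its total. Its *sample* consists of independent Poisson counts with means $\Lambda(x,z,y)$. A table is *null* if its conditional mean of $y$ depends only on $x$, *alternative* if it depends only on $z$, and *common* if both hold. The *energy* of an alternative table is its mass times $E\{\mathrm{Var}(g|x)\}$. Placing tables on disjoint sets of $x$-cells and of $z$-cells preserves each of the three properties, and adds masses and energies.

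The hypotheses are indistinguishable if the following condition holds.

**(P)** There are a random null table and a random alternative table whose samples are within $o(1)$ in total variation. With probability tending to one, both have mass in $[2n,4n]$ and the second has energy at least $4N$.

Indeed, each sample then has at least $n$ points with probability tending to one. Given the table, the first $n$ points in random order are independent draws from its normalization. The second normalization has separation at least $4N/(4n)=\delta$.

We view a sample as a bipartite graph. Its vertices are the non-empty cells, and each observation is an edge with sign $y$. Isomorphisms preserve sides and signs. For a signed tree $T$ with $|T|$ edges, let $C_T$ be the number of components isomorphic to $T$. There are at most $8^j$ signed trees with $j$ edges, since there are at most $4^j$ rooted plane trees. Put

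$$h(T,\Lambda)=\sum_\iota\ \prod_{\text{edges }(u,v,y)\text{ of }T}\Lambda(\iota u,\iota v,y),$$

where $\iota$ runs over all side-preserving maps from the vertices of $T$ to cells. This function is additive over disjoint unions of tables.

**Proposition 6** *If $k\to\infty$ and $N/N_1\to0$, the hypotheses are indistinguishable.*

*Proof:* Let $y=1$ when $z=1$, and $y=-1$ when $z=2$. With probability $1-\delta$ let $(x,z)=(k,1)$. Otherwise let $x$ be uniform on the other $k-1$ cells. On those cells, under the alternative, $z$ is uniform on $\{1,2\}$ independently of $x$, so (2) holds. Under the null, each of those cells is assigned in advance an independent uniform value of $z$. The samples can be coupled to agree unless two observations share one of these cells. That event has probability at most $N^2/(k-1)\to0$. ∎

**Proposition 7** *If $N\to\infty$ and $N/N_2\to0$, then (P) holds.*

*Proof:* This is the heavy and light construction of Diakonikolas and Kane (2016), in our notation. Use one $x$-cell. Give one $z$-cell mass $2n$ and mean zero. Each of the other $\ell'=\ell-1$ cells independently has mass 1 and mean zero with probability $\theta=\min(n,\ell')/(2\ell')$. Otherwise it has mass $\lambda=10N/\ell'\to0$, and its mean is zero under the null and an independent random sign under the alternative.

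With probability tending to one, the mass lies in $[2n,4n]$ and, under the alternative, each sign occurs in at least $\ell'/5$ cells. The energy is then at least $2\lambda\ell'/5=4N$.

Consider the probability that one of the $\ell'$ cells contains $i$ positive and $j$ negative observations. Under the null it is at least $\theta\exp(-1)2^{-i-j}/(i!j!)$. The null and alternative probabilities agree for $i+j\le1$, and otherwise differ by at most $\lambda^{i+j}/(i!j!)$. The chi-square divergence for one cell is therefore at most $C\lambda^4/\theta$. The cells are independent, and $\ell'\lambda^4/\theta\le CN^4/[\ell^2\min(n,\ell)]\to0$ by (A.2). ∎

**Proposition 8** *If $a\ge b^{2/3}$, $N\to\infty$ and $N/N_3\to0$, then (P) holds.*

*Proof:* Here $N_3\le a$, so $N/a\to0$. Take $\omega_0,\omega_1$ from Lemma B.3, in the version that matches all stars centred on the side with $a$ cells.

Replace each of their $x$-cells by $k_0=\lfloor k/(2M)\rfloor$ copies and each $z$-cell by $\ell_0=\lfloor\ell/(2M)\rfloor$ copies. On the copies put $\Lambda_i=N\omega_i/(k_0\ell_0)$. Both tables have mass at most $MN\le n$. The first is null, and the second is alternative with energy at least $4N$. Write

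$$\lambda=N/\min(k_0,\ell_0)\to0,\qquad \lambda'=N/\max(k_0,\ell_0).$$

Every cell has mass at most $M\lambda$. We check the conditions of Lemma B.2 for the samples $G_0,G_1$.

*(i) Cycles.* The expected number of cycles of length $2j$, with double edges counted as $j=1$, is at most

$$(M^2k_0\ell_0)^j\{MN/(k_0\ell_0)\}^{2j}=(M^4\lambda\lambda')^j.$$

So both samples are forests with probability tending to one.

*(ii) Variances.* Let $|T|=j$. Adding one edge changes $C_T$ by at most 2. It changes $C_T$ only if the new edge lies in a component with at least $j+1$ vertices, and hence in a tree with $j-1$ old edges. There are at most $4^j$ rooted shapes for that tree. Summing over the positions of the old edges, leaf by leaf, gives a factor at most $M\lambda$ for each. By the Poincaré inequality,

$$\mathrm{Var}\,C_T\le4MN\,4^j(M\lambda)^{j-1}. \tag{A.3}$$

*(iii) Means.* Let $|T|=j$, and let $\Lambda$ be either table. The product of $EC_T$ and the number of automorphisms of $T$ is

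$$\sum_{\iota\text{ injective}}\ \prod_{\rm edges}\Lambda(\iota u,\iota v,y)\ \exp\{-\text{mass of all edges meeting the image of }\iota\}.$$

Define $\Phi_T$ by extending this sum to all maps $\iota$ and replacing the exponent by $-\sum_vd(\iota v)$. Here $v$ runs over all vertices of $T$, and $d(\cdot)$ is the mass of a cell.

The number of maps times the largest possible product is at most $M^{2j+1}N\lambda^{j-1}$. The proportion of maps that are not injective is at most $j^2/\min(k_0,\ell_0)$. For injective maps, the two exponents differ by at most $j^2MN/(k_0\ell_0)$. The replacement therefore changes the sum by at most $(C\lambda)^j$.

Expanding the exponentials gives

$$\Phi_T=\sum_{(i_v)}\ \prod_v\frac{(-1)^{i_v}}{i_v!}\ h(T^{(i)},\Lambda),$$

where $T^{(i)}$ has $i_v$ additional pendant edges at $v$, whose signs are summed over. If a tree $T'$ has $t$ edges, $v_x$ vertices on the $x$ side and $v_z$ on the $z$ side, then

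$$h(T',\Lambda_i)=N(N/k_0)^{t-v_x}(N/\ell_0)^{t-v_z}\,h(T',\omega_i).$$

Also $0\le h(T',\omega_i)\le M^t$, even after summing over signs.

By Lemma B.3, the values for $i=0,1$ can differ only if $t\ge4$ and $T'$ is not a star centred on the side with $a$ cells. Such a tree has a vertex of degree at least two on the other side. Both values are then at most $M^tN\lambda'\lambda^{t-2}$. Since $\sum_{(i_v)}\prod_v1/i_v!=\exp(j+1)$ and eventually $M\lambda\le1$, we obtain

$$|EC_T(G_0)-EC_T(G_1)|\le C^jN\lambda'\lambda^{\max(4,j)-2}+(C\lambda)^j. \tag{A.4}$$

*(iv) Coupling.* The two tables give the same mass to each sign, since $h$ agrees on single edges. Couple the samples so that they have the same number of edges of each sign. When both are forests, the differences in their one-edge components total at most $\sum_{|T|\ge2}|T|\,|C_T(G_0)-C_T(G_1)|$. The quantity $R$ of Lemma B.2 is then at most

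$$2\sum_{|T|\ge2}20^{|T|}\,|C_T(G_0)-C_T(G_1)|.$$

Apply (A.3) and (A.4), and sum the geometric series using $\lambda\to0$. The expectation of this expression is

$$O\big(N\lambda'\lambda^2+(N\lambda)^{1/2}+\lambda\big).$$

The first term has order $N^4/(ba^2)$, which is $o(\min(n,a)^{1/2})$ by (A.2). So are the other two, since eventually $1\le N\le\min(n,a)$. Lemma B.2 gives (P). ∎

**Proposition 9** *If $\ell<k^{2/3}$, $\ell\to\infty$, $N\to\infty$ and $N/(\ell L)\to0$, then (P) holds.*

*Proof:* Let $k_0=\lfloor k/4\rfloor$ and $\ell_0=\lfloor\ell/4\rfloor$. Take $\ell_0$ $z$-cells with $y=1$ and $\ell_0$ with $y=-1$, each of mass $\lambda=2N/\ell_0$. In the null table, positive and negative observations have $x$ uniform on two disjoint sets of $k_0$ cells. In the alternative table, $x$ is uniform on all $2k_0$ cells independently of $z$. Both masses are $4N\le n$, and the alternative has energy $4N$.

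Put $\rho=\ell^{3/2}/k=\exp(1-L)$. Since $\lambda=o(L)$,

$$\rho\lambda^u\exp(38\lambda)\to0\quad\text{for every fixed }u>0. \tag{A.5}$$

Couple the samples to have the same counts $n_z$. A *collision* is a pair of observations in the same $x$-cell. Given the counts, a pair collides with probability at most $1/k_0$, and two distinct pairs both collide with probability at most $1/k_0^2$.

In either sample, the expected number of collisions inside $z$-cells is $O(\ell\lambda^2/k)$. The expected number of pairs of collisions that involve a common $z$-cell is $O(\rho^2(\lambda^3+\lambda^4))$. Both tend to zero by (A.5).

With probability tending to one, each sample therefore arises from the same forest of $z$-centred stars by joining disjoint pairs of stars at a leaf. Joining the stars at $z$ and $z'$ adds at most $3\cdot20^{n_z+n_{z'}}$ to $R$. Since $E(n_z20^{n_z})=20\lambda\exp(19\lambda)$,

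$$R=O_p\big(k^{-1}\ell^2\lambda^2\exp(38\lambda)\big)=O_p\big(\ell^{1/2}\rho\lambda^2\exp(38\lambda)\big).$$

Also $\min(n,a)\ge\min(N,\ell)\ge c\ell\min(1,\lambda)$. By (A.5), $R=o_p(\min(n,a)^{1/2})$, and Lemma B.2 applies. This completes the proof of Theorem 2. ∎

## Appendix B

Two standard inequalities are used above.

- *Hoeffding (1963).* If the $X_i$ are independent and centred and lie in intervals of lengths $c_i$, then $P(\sum X_i\ge u)\le\exp(-2u^2/\sum c_i^2)$ for $u>0$.
- *Poincaré (Last and Penrose, 2017, Chapter 18).* If $F$ is a square integrable function of independent Poisson counts with means $\Lambda_i$, then $\mathrm{Var}\,F\le\sum_i\Lambda_iE(D_iF)^2$. Here $D_iF$ is the change in $F$ when count $i$ is increased by one.

**Lemma B.1** *Under both pairing rules $\bar r_x\le d_x$. Under the full rule $\bar r_x\ge d_x\min(1,d_x)/6$, and under the thin rule $\min(1,d_x)^2/6\le\bar r_x\le1$. Under (2), for non-random $\psi$, the sum of $\psi(z,z')(y-y')$ over the pairs has mean $\mu(\psi)$ and variance at most $24v(\psi)$.*

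*Proof:* Let $K$ be a Poisson($d$) cell count and $r$ the number of pairs, so that $r\le K$.

Under the thin rule $r=\mathbf 1\{K\ge2\}$. Its mean increases in $d$ and is at least $d^2\exp(-d)/2$. Also $\mathrm{Var}\,r\le Er$.

Under the full rule $r=\lfloor K/2\rfloor\ge K\mathbf 1\{K\ge2\}/3$, so $Er\ge d(1-\exp(-d))/3$. For $d\le1$ we have $Er^2\le EK(K-1)=d^2$. For $d>1$ we have $\mathrm{Var}\,r\le d$, because $0\le K/2-r\le1/2$.

Thus $\mathrm{Var}\,r\le6Er$ under both rules. The $x$-cells are independent, and the pairs in a cell are independent and identically distributed given $r$. A sum of $r$ copies of $F=\psi\cdot(y-y')$ has variance $Er\,\mathrm{Var}F+\mathrm{Var}\,r\,(EF)^2\le6Er\,EF^2$. Finally, $F^2\le4\psi^2$ and $E(y-y'|x,z,z')=\Delta$. ∎

**Lemma B.2** *Suppose $\min(n,a)\to\infty$. Let $\Lambda_0$ be a null table and $\Lambda_1$ an alternative table with energy at least $4N$. Let each have mass at most $n$ and use at most $k/2$ $x$-cells and $\ell/2$ $z$-cells. Suppose their samples $G_0,G_1$ can be coupled so that both are forests with probability tending to one and*

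$$R=\sum_T20^{|T|}\,|C_T(G_0)-C_T(G_1)|=o_p(\min(n,a)^{1/2}).$$

*Then (P) holds.*

*Proof:* Put $Q=\min(n,a)/4$. For each signed tree $T$, form the table that gives mass $1/2$ to each sign on each edge of $T$. It has mean zero and so is common. Independently for each $T$, add a Poisson($64^{-|T|}Q$) number of disjoint copies of this table to both $\Lambda_0$ and $\Lambda_1$.

The added mass has mean at most $Q\sum_jj8^{-j}<Q/2$ and variance at most $Q\sum_jj^28^{-j}<Q$. It also bounds the number of added cells on each side. Omit the addition if its mass exceeds $Q$; this alters the laws by $o(1)$.

Next add one new $x$-cell and one new $z$-cell, joined with mass $2n$ and mean zero. The tables now fit in $k\times\ell$ cells and have the masses and energy required by (P). Finally, permute the labels on each side uniformly at random. Given its isomorphism class, the sample then has the same law under both hypotheses. It remains to compare the component counts.

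An added copy produces exactly the signed tree $T$ with probability $(2\exp(1))^{-|T|}$. By Poisson thinning, the numbers of such copies are independent Poisson variables with means $\beta_T\ge400^{-|T|}Q$. They are independent of $G_0,G_1$ and of the samples from all other added tables.

If $K$ is Poisson($\beta$), the total variation distance between $K$ and $K+1$ is $\frac12E|K/\beta-1|\le\beta^{-1/2}$. Given two forests $G_0,G_1$, the distance between the final component counts is therefore at most

$$\sum_T\beta_T^{-1/2}\,|C_T(G_0)-C_T(G_1)|\le R/Q^{1/2}.$$

The unconditional distance is at most $E\min(1,R/Q^{1/2})+o(1)\to0$. ∎

**Lemma B.3** *There are an absolute integer $M\ge10$, a common table $\omega_0$ and an alternative table $\omega_1$ with the following properties. Each has $M$ cells on each side, some possibly empty, and mass at most $M$. The energy of $\omega_1$ is at least 4. Finally, $h(T,\omega_0)=h(T,\omega_1)$ for every signed tree with at most three edges and for every $z$-centred star. The same statement holds with $x$-centred stars in place of $z$-centred stars.*

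*Proof:* Regard a table $\omega$ as a measure on the points $(x,z,y)$. Let $D$ and $U$ be the mass and mean response of the point's $x$-cell, and let $F$ and $G$ be those of its $z$-cell.

For a $z$-centred star with signs $\sigma_1,\dots,\sigma_j$,

$$h(T,\omega)=\int F^{j-1}\prod_{i=1}^j\frac{1+\sigma_iG}2\,d\omega. \tag{B.1}$$

For an $x$-centred star, replace $(F,G)$ by $(D,U)$. The only other trees with at most three edges are the three-edge paths, for which

$$h(T,\omega)=\frac18\int DF\,(1+\sigma_1U)(1+\sigma_2y)(1+\sigma_3G)\,d\omega. \tag{B.2}$$

Let $\omega^*$ be six times the law in example (3), with $y=\pm1$. Its energy is $1/3$. It has $D=3$, $U=2x/3$, $F=|z|$ and $G=1/z$, so $FG=x$.

For $i_1,i_2,i_3\in\{0,1\}$, the moment $\int DF\,U^{i_1}y^{i_2}G^{i_3}\,d\omega^*$ depends only on $i=i_1+i_2+i_3$. Call it $t_i$. Indeed, $t_0=30$, the moments with odd $i$ vanish by symmetry, and all three moments with $i=2$ equal 12. The last equality comes from $FG=x$, the same relation that makes the DLS limit zero.

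Consider the grid

$$\Gamma=\{1,2,3\}^2\times\{\pm\tfrac12,\pm\tfrac23,\pm1\}.$$

To $(D,F,G)\in\Gamma$ attach a block with $F$ $x$-cells and $D$ $z$-cells, in which every pair of cells has mass one and mean $G$. The block is common and has mass $DF$. Its cell masses are $D$ and $F$, and $U=G$. In (B.2) we may also replace $y$ by $G$ on a block.

The 54 monomials $D^jF^{j'}G^i$, with $j,j'\le2$ and $i\le5$, form a basis for the functions on $\Gamma$. So there is a signed measure $\pi$ on $\Gamma$, with rational weights, such that

$$\begin{aligned}\int F^jG^i\,d\pi&=\int F^jG^i\,d\omega^*&&(0\le j\le2,\ 0\le i\le5),\\ \int D^jG^i\,d\pi&=\int D^jU^i\,d\omega^*&&(1\le j\le2,\ 0\le i\le5),\\ \int DFG^i\,d\pi&=t_i&&(0\le i\le3).\end{aligned}$$

Combine the blocks with signed coefficients $\pi(D,F,G)/(DF)$. The first line says that $(F,G)$ has the same distribution under $\pi$ as under $\omega^*$. By (B.1), the combination agrees with $\omega^*$ on all $z$-centred stars, including single edges. The second line gives agreement on $x$-centred stars with two or three edges. The third gives agreement on paths, by (B.2).

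For the other version, replace the conditions with $j=0$ in the first line by $\int G^i\,d\pi=\int U^i\,d\omega^*$. The same argument then applies with the sides exchanged.

Write the coefficients as $(b^0-b^1)/K$, with non-negative integers $b^0,b^1$ for each block and a common integer $K\ge12$. Let $\omega_0$ be the disjoint union of $b^0$ copies of each block. Let $\omega_1$ be the disjoint union of $K$ copies of $\omega^*$ and $b^1$ copies of each block. Additivity of $h$ gives the required equalities, and $\omega_1$ has energy $K/3\ge4$. Choose $M$ large enough for both versions. ∎
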